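# Federated Natural Policy Gradient with a Convergence Rate Set by the First Discarded Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the price of compressing curvature in federated natural policy gradient (FedNPG) for the linear quadratic regulator (LQR). In FedNPG-ED, each agent replaces its curvature matrix by $q$ dominant eigenpairs and one scalar. The existing guarantee for this method is that of ordinary gradient descent: it involves a smoothness constant of a sublevel set and does not improve with $q$. We give an explicit learning rate under which FedNPG-ED, with the same payload, remains stabilising and converges linearly from every stabilising gain. Relative to the standard guarantee for exact natural policy gradient, compression costs at most a factor $O(\lambda_{q+1}/\mu)$, where $\lambda_{q+1}$ is the first discarded eigenvalue of the state covariance and $\mu$ is the noise floor. Near the optimum, our one-round rate is optimal up to an absolute constant on every instance with an eigenvalue gap at $q$. We also show that feedback through few inputs creates only logarithmically many large covariance eigenvalues. For systems with few inputs and few dominant modes, logarithmically many eigenpairs therefore recover the uncompressed guarantee. The main tool is a perturbation bound for inverse stationary covariances that involves no stability margin.

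## 1 Introduction

Federated reinforcement learning lets several agents train one controller while their trajectories stay local. The natural policy gradient (NPG) of Kakade (2001) suits this setting because it needs few policy updates. Each update, however, requires a Fisher information matrix (FIM). For LQR with $n$ states and $m$ inputs, the FIM is determined by the state covariance, which takes about $n^2/2$ scalars to send. The gradient takes only $mn$.

Anonymous (2026) proposed FedNPG-ED, which compresses this matrix by eigendecomposition (ED). Their main theorem states that, up to sampling error, each round removes a fraction $\widehat\beta$ of the optimality gap. For all parameter choices,

$$\widehat\beta\le \frac{2\mu^2\lambda_{\min}(R)}{\mathcal L\,\|\Sigma_*\|}. \tag{1}$$

Here $R$ is the input cost, $\Sigma_*$ is the optimal state covariance, $\mu$ is a lower bound on the covariance eigenvalues, and $\mathcal L$ is a smoothness constant. The right side of (1) is also the rate that the same argument gives when no curvature is sent. It therefore leaves open what the eigenpairs achieve.

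The obstacle is closed-loop stability. Exact NPG decreases the value function at every state, which permits long steps. A compressed update loses this property, and near the stability boundary a small change of gain can change the covariance enormously. We show that the *inverse* covariance has no such sensitivity. This lets us bound the effect of compression by the size of what was discarded, however slow the retained modes are.

### 1.1 Related Work

**Federated and communication-efficient RL:** Lan et al. (2023) avoid sending the FIM through an ADMM scheme and obtain stationarity guarantees. Jang et al. (2026) average local solutions of a sketched NPG problem and prove a linear speed-up, up to approximation and sketch errors. Neither work treats closed-loop stability. Ye et al. (2024) preserve the rate of ordinary policy gradient for LQR under quantisation. The closest work to ours is Anonymous (2026), whose algorithm we analyse.

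**Convergence of standalone PG and NPG:** Fazel et al. (2018, Theorem 7) show that exact NPG reduces an initial gap $\Delta_0$ to $\epsilon$ in

$$\frac{\|\Sigma_*\|}{\mu}\,\frac{\ell}{\lambda_{\min}(R)}\log\frac{\Delta_0}{\epsilon}\ \text{ steps},\qquad \ell:=\|R\|+\frac{\|B\|^2J(K_0)}{\mu}, \tag{2}$$

where $B$ is the input matrix and $J(K_0)$ the initial cost. See also Bu et al. (2019) and Yang et al. (2019). Ju et al. (2022) allow an error of order $\sqrt\epsilon$ in the natural gradient, whereas the error from truncation can be comparable to the natural gradient itself. They, and Li & Xie (2026), obtain $\widetilde O(1/\epsilon)$ sample complexity. Our Lemma 6 is related to the saturated gradient-dominance inequality of Cui et al. (2024).

**Second-order methods in federated learning:** Replacing the tail of a spectrum by $\lambda_{q+1}$ is due to Erdogdu & Montanari (2015). For least squares, Dal Fabbro et al. (2024) show that the best contraction is governed by $\lambda_{q+1}/\lambda_n$. Koskela et al. (2026) obtain effective condition numbers for private low-rank preconditioning. These results suggest the right local rate for LQR, but they give no globally stabilising step size.

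**Perturbation of stationary distributions:** Lemma 4 is a discrete-time Gaussian counterpart of estimates for diffusions by Bogachev et al. (2014); see also Vladimirov (2023). Its proof uses the invariance of relative entropy under time reversal, an idea of Föllmer (1985). Spectral decay of Lyapunov solutions, the subject of Theorem 2, has been studied in other forms by Baker et al. (2014) and Perdomo et al. (2021).

### 1.2 Our Contributions

1. We prove a global contraction bound for FedNPG-ED that contains no smoothness constant and improves with $q$. It is within a factor $O(\lambda_{q+1}/\mu)$ of (2) at every iterate (Theorem 1).
2. We bound the number of rounds for dependent trajectory data and unequal local sample sizes, without bounded states or an oracle critic (Corollary 1).
3. We bound $\lambda_{q+1}$ on the whole sublevel set through the spectrum of any one stabilising gain. This identifies when compression costs only a constant factor (Theorem 2).
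4. We prove a matching one-round lower bound near the optimum, valid for all learning rates and tail parameters (Theorem 3).

**Scope and limitations.** We treat homogeneous dynamics, a linear Gaussian actor and a positive definite closed-loop noise covariance. The lower bound concerns one round of FedNPG-ED, and does not cover momentum or other protocols. The order $\widetilde O(1/\epsilon)$ of the sample complexity was already known for a single agent.

## 2 Problem Statement

Our goal is to bound the number of rounds that $N$ agents need in order to learn a near-optimal gain through a central server (CS), as a function of $q$. Notation is collected in Appendix A.

### 2.1 Background

**LQR.** Each agent controls an independent copy of

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Kx_t+\sigma_t,$$

where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $\sigma_t\sim\mathcal N(0,\Sigma_\sigma)$ are all independent, and $\Sigma_\sigma\succ0$. The stage cost is $\varphi_t=x_t^\top Qx_t+u_t^\top Ru_t$.

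Write $W=\Sigma_w+B\Sigma_\sigma B^\top$, $A_K=A-BK$ and $\mathcal K=\{K:\rho(A_K)<1\}$. For $K\in\mathcal K$, define

$$\Sigma_K=W+A_K\Sigma_KA_K^\top,\qquad P_K=Q+K^\top RK+A_K^\top P_KA_K.$$

The average cost is $J(K)=\operatorname{tr}(P_KW)+\operatorname{tr}(R\Sigma_\sigma)$. We set $J=\infty$ outside $\mathcal K$.

**PG and NPG.** With $R_K=R+B^\top P_KB$ and $E_K=R_KK-B^\top P_KA$, the gradient is $\nabla J(K)=2E_K\Sigma_K$. The NPG direction is $\nabla J(K)\Sigma_K^{-1}$. Let $K_*$ be the optimal gain, and write $\Sigma_*=\Sigma_{K_*}$ and $R_*=R_{K_*}$. We use

$$\Delta(K)=J(K)-J(K_*),\qquad r=\lambda_{\min}(R_*)\ge\lambda_{\min}(R),\qquad T=\|\Sigma_*\|/\mu.$$

### 2.2 Federated RL Problem Setup

In round $k$ the CS broadcasts $K_k$, whose gap is $\Delta_k=\Delta(K_k)$. From $\tau_{i,k}\ge1$ samples, agent $i$ forms a gradient estimate $\widehat G_k^{(i)}$ and a covariance estimate $\widehat\Sigma_k^{(i)}\succeq0$. With weights $\omega_k^{(i)}=\tau_{i,k}/\sum_j\tau_{j,k}$, the pooled estimates are

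$$\widehat G_k=\sum_i\omega_k^{(i)}\widehat G_k^{(i)},\qquad \widehat\Sigma_k=\sum_i\omega_k^{(i)}\widehat\Sigma_k^{(i)}.$$

## 3 FedNPG-ED with a Tail-Adapted Learning Rate

We use the covariance form of FedNPG-ED, as in the analysis of Anonymous (2026). Only the choice of its parameters is new.

**ED-based curvature approximation:** Fix $0\le q<n$. Let $(\widehat\lambda_{j,k}^{(i)},v_{j,k}^{(i)})$ be the eigenpairs of $\widehat\Sigma_k^{(i)}$ in decreasing order. The CS forms

$$H_k^{(i)}=\sum_{j\le q}\big(\widehat\lambda_{j,k}^{(i)}-p_k^{(i)}\big)v_{j,k}^{(i)}v_{j,k}^{(i)\top}+p_k^{(i)}I,\qquad H_k=\sum_i\omega_k^{(i)}H_k^{(i)}. \tag{3}$$

We allow $\alpha\widehat\lambda_{q+1,k}^{(i)}\le p_k^{(i)}\le\widehat\lambda_{q+1,k}^{(i)}$ for any $\alpha\in(0,1]$. The default is $\alpha=1$. Set

$$s_k=\mu+\sum_i\omega_k^{(i)}\widehat\lambda_{q+1,k}^{(i)},\qquad \nu=3/\alpha. \tag{4}$$

**Global update rule:** Given a parameter $\ell_k$, for example the constant $\ell$ in (2), the CS computes

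$$D_k=\widehat G_kH_k^{-1},\qquad \eta_k=\frac{1}{16\nu\big(\ell_k+5s_k\|B\|\,\|D_k\|_F/\mu\big)},\qquad K_{k+1}=K_k-\eta_kD_k. \tag{5}$$

This is a form of clipping (cf. Zhang et al., 2020), with a radius set by the discarded spectrum. With $\ell_k=\ell$, it requires the same problem constants as the step size behind (2).

**Communication accounting.** For $\alpha=1$, each agent sends $n(m+q)+1$ scalars per round, exactly as in the original method. For other choices, one further scalar lets the CS compute $s_k$.

## 4 Theoretical Results

The following assumptions hold throughout.

**Assumption 4.1.** *$Q\succ0$, $R\succ0$ and $W\succeq\mu I$ with $\mu>0$.*

**Assumption 4.2.** *$K_0\in\mathcal K$.*

Anonymous (2026) uses $\Sigma_K\succeq\mu I$ and attributes it to the initial distribution. A stationary covariance does not depend on that distribution, so we place the condition on $W$.

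**Theorem 1 (Global linear convergence of FedNPG-ED).** *Let $K_k\in\mathcal K$, let $H_k$ be symmetric, and let $s_k>0$ and $\nu\ge1$. Suppose that*

$$\|H_k-\Sigma_{K_k}\|\le s_k,\qquad H_k\succeq (s_k/\nu)I, \tag{6}$$

$$\|\widehat G_k-\nabla J(K_k)\|_F\le\varepsilon_k,\qquad \ell_k\ge\max\Big\{\|R_{K_k}\|,\ \frac{\|B\|^2\Delta_k}{\mu},\ \frac{2\|B\|\varepsilon_k}{\mu}\Big\}. \tag{7}$$

*Then, under (5), the whole segment from $K_k$ to $K_{k+1}$ is stabilising, and*

$$\Delta_{k+1}\le(1-\beta_k)\Delta_k+e_k,\qquad \beta_k=\frac{r}{256\,\nu^2\ell_k(\chi_k+\kappa_k)},\qquad e_k=\frac{\varepsilon_k^2}{8s_k\ell_k}. \tag{8}$$

*Here, with the normalised gap $z_k=\|B\|^2(\Delta_k+e_k)/(\mu r)$,*

$$\chi_k=\min\{T,\ 2+8Tz_k\},\qquad \kappa_k=\frac{s_k}{\lambda_n(\Sigma_{K_k})}+\frac{16s_k}{\mu}\min\{z_k,T\}.$$

*The choices (3)–(4) satisfy (6) whenever $\|\widehat\Sigma_k-\Sigma_{K_k}\|\le\mu/2$.*

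*Proof.* See Appendix B.3. ∎

**Remark 1 (Effect of the truncation level).** The term $\chi_k$ is present for uncompressed NPG too. Compression enters through the additive term $\kappa_k$, which is proportional to $s_k$. For $s_k\ge\mu$,

$$\chi_k+\kappa_k\le18\,Ts_k/\mu. \tag{9}$$

With exact data and $\alpha=1$, one may take $s_k=\lambda_{q+1}(\Sigma_{K_k})$ and $\nu=1$. The table compares the resulting guarantees, with $\lambda_j^*=\lambda_j(\Sigma_*)$. Its second row follows from (1) and $\mathcal L\ge2\|R_*\|\lambda_1^*$, the norm of the Hessian at $K_*$. Its last row uses the smallest $\ell_k$ allowed by (7).

| Guarantee | Curvature payload | Reciprocal of the rate |
|---|---|---|
| Exact NPG (Fazel et al., 2018) | $n(n+1)/2$ | $\ell T/\lambda_{\min}(R)$ |
| Anonymous (2026), any $q$ | $nq+1$ | at least $(\Vert R_*\Vert/r)\,(\lambda_1^*/\mu)^2$ |
| Theorem 1, every iterate | $nq+1$ | $O\big((\ell T/r)\,\lambda_{q+1}(\Sigma_{K_k})/\mu\big)$ |
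| Theorem 1, near $K_*$ | $nq+1$ | $O\big((\Vert R_*\Vert/r)\,\lambda_{q+1}^*/\lambda_n^*\big)$ |

**Remark 2 (Estimation errors).** Only the pooled covariance has to be accurate, and only to within $\mu/2$. Local covariance estimates may be singular. For the default parameters, the error floor $e_k/\beta_k$ is $O(T\varepsilon_k^2/(\mu r))$, which is no larger in order than the floor stated by Anonymous (2026). The factor $T$ disappears once $z_k\le1/T$.

We next supply the estimates from trajectories. In each round, agent $i$ runs $K_k$ for $\tau_{i,k}+2h$ steps. Its initial state has norm at most $\mu_g$ and is independent of that round's noise. It computes the empirical covariance and a likelihood-ratio gradient (Williams, 1992):

$$\widehat\Sigma_k^{(i)}=\frac1{\tau_{i,k}}\sum_{t=h}^{h+\tau_{i,k}-1}x_tx_t^\top,\qquad \widehat G_k^{(i)}=-\frac1{\tau_{i,k}}\sum_{t=h}^{h+\tau_{i,k}-1}\Big(\sum_{j=0}^h\varphi_{t+j}\Big)\Sigma_\sigma^{-1}\sigma_tx_t^\top. \tag{10}$$

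Define

$$\mathcal S=\{K:J(K)\le J(K_0)\},\quad \Lambda_q=\sup_{K\in\mathcal S}\lambda_{q+1}(\Sigma_K),\quad \bar\Lambda=\frac{J(K_0)}{\lambda_{\min}(Q)},\quad \bar z=\frac{\|B\|^2\Delta_0}{\mu r}.$$

**Corollary 1 (Round and sample complexity).** *Run (3)–(5) with $\alpha=1$, $\ell_k=\ell$ and the estimators (10). For $0<\epsilon\le\Delta_0/2$, there is a number of rounds $C$ satisfying both*

$$C=O\Big(\frac{\Lambda_q}{\mu}\,\frac{\ell T}{r}\log\frac{\Delta_0}{\epsilon}\Big) \tag{11}$$

*and*

$$C=O\Big(\frac\ell r\Big[\frac{\Lambda_q}{\mu}\log\frac{\Delta_0}{\epsilon}+T\log(1+\bar z)+\frac{\Lambda_q}{\mu}\,T\log\Big(1+\frac{\bar z}{T}\Big)\Big]\Big), \tag{12}$$

*with absolute implied constants, for which the following holds. Let $\delta\in(0,1)$, $\iota=\log(8C/\delta)$ and $h=\lceil c\log(2+1/\epsilon)\rceil$, and suppose that in every round*

$$\sum_i\tau_{i,k}\ge c\,\big(N\iota^2+h^3\iota^4/\epsilon\big).$$

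*Then, with probability at least $1-\delta$, all of $K_0,\dots,K_C$ lie in $\mathcal S$ and $\Delta_C\le\epsilon$. The constant $c$ depends only on the problem data, $\mu_g$ and $J(K_0)$.*

*Proof.* See Appendix B.4. ∎

In (12), the coefficient of $\log(1/\epsilon)$ contains the first discarded eigenvalue where (2) contains $\|\Sigma_*\|$. Also $T\log(1+\bar z/T)\le\bar z$, so the terms affected by compression are bounded independently of $T$. The next result controls $\Lambda_q$.

**Theorem 2 (Few eigenpairs suffice throughout training).** *Always $\Lambda_q\le\bar\Lambda/(q+1)$. Moreover, let $L\in\mathcal K$ be any gain, let $0\le j<n$, and put $\gamma=\lambda_{j+1}(\Sigma_L)/\mu$. If*

$$3j+m\big\lceil2\gamma\log(\bar\Lambda/\mu)\big\rceil\le q<n,$$

*then $\Lambda_q\le2\gamma\mu$. In that case FedNPG-ED needs at most $O(\gamma)$ times the number of rounds in (2).*

*Proof.* See Appendix B.5. ∎

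The gain $L$ need not lie in $\mathcal S$, and the algorithm never uses it. Finally, we show that the last row of the table cannot be improved.

**Theorem 3 (Matching lower bound).** *Let $q\le n-2$, and assume $\lambda_q^*>\lambda_{q+1}^*$ if $q\ge1$. There are gains $K(t)\ne K_*$, tending to $K_*$ as $t\downarrow0$, such that one round of FedNPG-ED from $K(t)$ with exact data produces a gain $K^+$ with*

$$\Delta(K^+)\ge\Big(1-\frac{4\,r\lambda_n^*}{\|R_*\|\lambda_{q+1}^*}-o(1)\Big)\Delta(K(t)),$$

*uniformly over all learning rates $\eta>0$ and tail parameters $p>0$.*

*Proof.* See Appendix B.6. ∎

**Guideline.** Choose $p_k^{(i)}$ within a constant factor of $\widehat\lambda_{q+1,k}^{(i)}$. Increase $q$, as far as bandwidth allows, until the observed ratio $s_k/\mu$ is moderate.

## 5 Analytical Examples

### 5.1 Few slow modes

Let $m=1$ and $W=I$. Let $A$ be symmetric and stable, with $j$ eigenvalues of modulus above $1/2$. These may be arbitrarily close to the unit circle. For $L=0$ we have $\Sigma_L=(I-A^2)^{-1}$, so $\gamma\le4/3$.

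Take $q=3j+\lceil3\log\bar\Lambda\rceil$, assuming this is less than $n$. From every stabilising $K_0$, FedNPG-ED then attains (2) up to an absolute constant. Its payload is $O(n(1+j+\log\bar\Lambda))$, compared with $\Theta(n^2)$ for FedNPG.

### 5.2 The tail parameter is more than a rescaled learning rate

Theorem 1 of Anonymous (2026) states a contraction that depends on $(\eta,p)$ only through $\eta/p$. This fails for small $p$.

Take $n=m=2$, $A=0$, $B=Q=R=I$, $\Sigma_w=\Sigma_\sigma=I/2$ and $K_0=\operatorname{diag}(1/2,0)$. Then $\Sigma_{K_0}=\operatorname{diag}(4/3,1)$ and $\nabla J(K_0)=\operatorname{diag}(32/9,0)$. With $q=1$ and exact data,

$$K_1=\operatorname{diag}(1/2-8\eta/3,\ 0).$$

Fix an admissible ratio $\eta/p$ and let $p\to0$. Then $\Delta_1/\Delta_0\to1$, while the stated factor $1-\widehat\beta<1$ stays fixed. By continuity, the failure at a fixed small $p$ persists for large samples.

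The step at issue is their display (105), which replaces the smallest eigenvalue of $H_k^{-1}$ by the largest, $1/p$. Some dependence on $\alpha$ in our Theorem 1 is therefore necessary.

### 5.3 A constant-factor approximation is not enough

Analyses of preconditioning commonly assume that $H$ is within a constant factor of $\Sigma_K$. That hypothesis cannot give Theorem 1. Take $W=I$, $R=1$, $K=0$ and

$$A=\operatorname{diag}\big(\sqrt{1-\xi^2},\tfrac12\big),\qquad B=(1,1)^\top,\qquad Q=\operatorname{diag}(\xi^4,1).$$

Then $\Sigma_K=\operatorname{diag}(\xi^{-2},4/3)$, $P_K=\operatorname{diag}(\xi^2,4/3)$ and $\nabla J(K)=-(2\sqrt{1-\xi^2},\,16/9)$. Thus $\ell=O(1)$ as $\xi\to0$. For any $H$ satisfying (6) with $s=\nu=2$, the stabilising learning rate (5) is bounded away from zero.

Now let

$$H^{-1}=\Sigma_K^{-1/2}\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}\Sigma_K^{-1/2},\qquad\text{so that}\quad \tfrac23\Sigma_K\preceq H\preceq2\Sigma_K.$$

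The direction is $D=\nabla J(K)H^{-1}=\big(\tfrac{4\sqrt3}{9}\xi+O(\xi^2),\ O(1)\big)$. Hence

$$\frac{\det(I-A-\eta BD)}{\det(I-A)}=1-\eta D(I-A)^{-1}B=1-\eta\Big(\frac{8\sqrt3}{9\xi}+O(1)\Big).$$

For small $\xi$ and every $\eta\ge\xi$ this is negative, so the updated closed loop has a real eigenvalue above $1$. Eigendecomposition avoids this failure because its error is small in absolute terms.

## 6 Conclusions and Future Works

We showed that the cost of compression in FedNPG-ED is controlled by the first discarded eigenvalue, from every stabilising initial gain. The one-round rate is sharp near the optimum. For systems with few inputs and few dominant modes, logarithmically many eigenpairs recover the standard guarantee for exact NPG.

**Limitations.** We have not optimised the constants, and we do not know whether the transient terms in (12) are sharp. Heterogeneous dynamics are not covered. Neither is singular $W$, which occurs in the linear benchmark of Anonymous (2026).

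## A Notation

The spectral norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. Eigenvalues $\lambda_j$ and singular values $\mathrm{sv}_j$ are listed in decreasing order. For matrices with $n$ columns and $M\succ0$, we write

$$\langle X,Y\rangle=\operatorname{tr}(XY^\top),\qquad\langle X,Y\rangle_M=\operatorname{tr}(XMY^\top),\qquad\|X\|_M^2=\langle X,X\rangle_M.$$

In the proofs, $c_B=\|B\|/\mu$ and $z(K)=\mu c_B^2\Delta(K)/r$.

## B Theoretical Proofs

### B.1 Technical Lemmas

The first lemma collects standard facts (Fazel et al., 2018; Yang et al., 2019).

**Lemma 1.** *For $K,K'\in\mathcal K$ and $X=K-K'$,*

$$J(K)-J(K')=\langle2E_K,X\rangle_{\Sigma_{K'}}-\langle R_KX,X\rangle_{\Sigma_{K'}}. \tag{13}$$

*Moreover, $R_K\succeq rI$, and*

$$\Delta(K)=\langle R_*(K-K_*),K-K_*\rangle_{\Sigma_K}\ge r\|K-K_*\|_{\Sigma_K}^2, \tag{14}$$

$$\frac{\mu}{1-\rho(A_K)^2}\le\|\Sigma_K\|\le\operatorname{tr}\Sigma_K\le\frac{J(K)}{\lambda_{\min}(Q)}. \tag{15}$$

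*Proof.* Subtracting the equations for $P_K$ and $P_{K'}$ gives

$$P_K-P_{K'}=A_{K'}^\top(P_K-P_{K'})A_{K'}+X^\top E_K+E_K^\top X-X^\top R_KX.$$

Taking the trace against $\Sigma_{K'}$ yields (13). The Riccati equation gives $E_{K_*}=0$. Applying the display to the pair $(K_*,K)$ therefore gives $P_K\succeq P_{K_*}$ and (14).

The first inequality in (15) follows by testing the equation for $\Sigma_K$ on a left eigenvector of $A_K$. The last follows from $\operatorname{tr}(P_KW)=\operatorname{tr}((Q+K^\top RK)\Sigma_K)$. ∎

**Lemma 2.** *If $\|\widehat\Sigma_k-\Sigma_{K_k}\|\le\mu/2$, then (3)–(4) satisfy (6).*

*Proof.* Drop $k$ and put $\bar\lambda=\sum_i\omega^{(i)}\widehat\lambda_{q+1}^{(i)}$. The matrices $H^{(i)}$ and $\widehat\Sigma^{(i)}$ share an eigenbasis and differ only in their last $n-q$ eigenvalues. Comparing those eigenvalues gives

$$\|H^{(i)}-\widehat\Sigma^{(i)}\|\le\widehat\lambda_{q+1}^{(i)},\qquad H^{(i)}\succeq\alpha\widehat\lambda_{q+1}^{(i)}I,\qquad H^{(i)}\succeq\alpha\widehat\Sigma^{(i)}.$$

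Average over $i$ and use $\widehat\Sigma\succeq\mu I/2$. We obtain $\|H-\Sigma_K\|\le\bar\lambda+\mu/2\le s$ and $H\succeq\alpha\max\{\bar\lambda,\mu/2\}I\succeq(\alpha s/3)I$. ∎

**Lemma 3.** *There is a constant $c$, depending only on the problem data, $\mu_g$ and $J(K_0)$, with the following property. Let $K\in\mathcal S$, $h\ge1$, $\iota\ge2$ and $\tau=\sum_i\tau_i$. With probability at least $1-2e^{-\iota}$, the estimators (10) satisfy*

$$\|\widehat G-\nabla J(K)\|_F\le c\Big(\iota^2\sqrt{h^3/\tau}+e^{-h/c}\Big),\qquad \sum_i\omega^{(i)}\|\widehat\Sigma^{(i)}-\Sigma_K\|\le c\Big(\iota\sqrt{N/\tau}+e^{-h/c}\Big).$$

*Proof.* We condition on the initial states and let $c$ increase from line to line. On $\mathcal S$, both $K$ and $P_K$ are bounded, and $\mu I\preceq\Sigma_K\preceq\bar\Lambda I$. Hence $A_K\Sigma_KA_K^\top\preceq(1-\mu/\bar\Lambda)\Sigma_K$, which gives $\|A_K^t\|\le ce^{-t/c}$. States and inputs therefore have uniformly bounded moments of each fixed order.

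*Bias.* Let $g_t=-(\sum_{j=0}^h\varphi_{t+j})\Sigma_\sigma^{-1}\sigma_tx_t^\top$ and $P^{(h)}=\sum_{j<h}(A_K^j)^\top(Q+K^\top RK)A_K^j$. The conditional mean of $\sum_{j=0}^h\varphi_{t+j}$ given $(x_t,\sigma_t)$ is a quadratic polynomial. Its odd part in $\sigma_t$ is $-2\sigma_t^\top(RK-B^\top P^{(h)}A_K)x_t$. Thus

$$\mathbb Eg_t=2(RK-B^\top P^{(h)}A_K)\,\mathbb E[x_tx_t^\top].$$

For $t\ge h$, both $\|P^{(h)}-P_K\|$ and $\|\mathbb E[x_tx_t^\top]-\Sigma_K\|$ are at most $ce^{-h/c}$. Since $E_K=RK-B^\top P_KA_K$, both estimators have bias at most $ce^{-h/c}$.

*Variance.* We have $\|g_t\|_{L^2}\le ch$. For $t'>t+h$, let $g'_{t'}$ be the value of $g_{t'}$ obtained by resetting $x_{t+h+1}$ to zero and keeping the later noise. It is independent of $g_t$. Hölder's inequality gives $\|g_{t'}-g'_{t'}\|_{L^2}\le ch\,e^{-(t'-t-h)/c}$. Therefore

$$|\mathbb E\langle g_t-\mathbb Eg_t,\ g_{t'}-\mathbb Eg_{t'}\rangle|\le ch^2\min\{1,e^{-(|t'-t|-h)/c}\}.$$

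Summing and using independence across agents gives $\mathbb E\|\widehat G-\mathbb E\widehat G\|_F^2\le ch^3/\tau$. The same argument without look-ahead gives $\mathbb E\|\widehat\Sigma^{(i)}-\mathbb E\widehat\Sigma^{(i)}\|_F^2\le c/\tau_i$. Hence the stacked vector $Z=\big(\sqrt{\omega^{(i)}}(\widehat\Sigma^{(i)}-\mathbb E\widehat\Sigma^{(i)})\big)_i$ has $\mathbb E\|Z\|_F^2\le cN/\tau$. By Cauchy–Schwarz, $\|Z\|_F$ bounds the weighted sum of the centred covariance errors.

*Tails.* A polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_{L^\iota}\le(\iota-1)^{d/2}\|f\|_{L^2}$, by hypercontractivity (Janson, 1997, Chapter 5). By Minkowski's inequality, the same bound holds for the Euclidean norm of a vector of such polynomials. That norm therefore exceeds $e\,\iota^{d/2}$ times its $L^2$ norm with probability at most $e^{-\iota}$. Apply this to $\widehat G-\mathbb E\widehat G$ with $d=4$ and to $Z$ with $d=2$. ∎

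### B.2 Key Lemmas

**Lemma 4 (Perturbation of the inverse covariance).** *Let $F,F'$ be Schur stable and $W\succ0$. Let $\Sigma=W+F\Sigma F^\top$ and $\Sigma'=W+F'\Sigma'F'^\top$. Then*

$$\big\|W^{1/2}(\Sigma^{-1}-\Sigma'^{-1})\Sigma'^{1/2}\big\|_F\le2d,\qquad d:=\big\|W^{-1/2}(F'-F)\Sigma'^{1/2}\big\|_F.$$

*Proof.* Let $\mathbb P$ be the law of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ and $y=Fx+w$ with an independent $w\sim\mathcal N(0,W)$. Then $y\sim\mathcal N(0,\Sigma)$. Given $y$, the law of $x$ is $\mathcal N(\widetilde Fy,\widetilde W)$, where

$$\widetilde F=\Sigma F^\top\Sigma^{-1},\qquad\widetilde W^{-1}=\Sigma^{-1}+F^\top W^{-1}F.$$

Define $\mathbb P'$, $\widetilde F'$ and $\widetilde W'$ in the same way from $F'$.

Expand $\mathrm{KL}(\mathbb P'\|\mathbb P)$ by the chain rule, conditioning once on $x$ and once on $y$. Both marginal terms equal $\mathrm{KL}(\mathcal N(0,\Sigma')\|\mathcal N(0,\Sigma))$, so the two conditional terms agree. The first equals $d^2/2$. For the second, use

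$$\mathrm{KL}(\mathcal N(v',S')\|\mathcal N(v,S))\ge\tfrac12\|S^{-1/2}(v'-v)\|^2.$$

It follows that

$$\big\|\widetilde W^{-1/2}(\widetilde F'-\widetilde F)\Sigma'^{1/2}\big\|_F\le d. \tag{16}$$

The Lyapunov equations give $F\widetilde F=I-W\Sigma^{-1}$ and $F'\widetilde F'=I-W\Sigma'^{-1}$. Hence

$$W(\Sigma^{-1}-\Sigma'^{-1})=(F'-F)\widetilde F'+F(\widetilde F'-\widetilde F).$$

The matrix to be bounded therefore equals

$$\big[W^{-1/2}(F'-F)\Sigma'^{1/2}\big]\big[\Sigma'^{1/2}F'^\top\Sigma'^{-1/2}\big]+\big[W^{-1/2}F\widetilde W^{1/2}\big]\big[\widetilde W^{-1/2}(\widetilde F'-\widetilde F)\Sigma'^{1/2}\big].$$

The second bracket has spectral norm at most $1$, because $F'\Sigma'F'^\top\preceq\Sigma'$. So does the third, because $F^\top W^{-1}F\preceq\widetilde W^{-1}$. The first and fourth have Frobenius norm at most $d$, by definition and by (16). ∎

**Lemma 5.** *Let $K,K'\in\mathcal K$, $X=K-K'$, $\Sigma=\Sigma_K$ and $\Sigma'=\Sigma_{K'}$. For every $Y$ of compatible size,*

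$$\big|\langle Y\Sigma^{-1},X\rangle_{\Sigma'}-\langle Y,X\rangle\big|\le2c_B\|Y\|_F\|X\|_{\Sigma'}^2, \tag{17}$$

$$\|Y\|_{\Sigma'^{-1}}\le\|Y\|_{\Sigma^{-1}}+2c_B\|Y\|_F\|X\|_{\Sigma'}. \tag{18}$$

*In addition,*

$$\Sigma_*\preceq\min\{T,\ 2+8Tz(K')\}\,\Sigma'. \tag{19}$$

*Proof.* Let $Z=(\Sigma^{-1}-\Sigma'^{-1})\Sigma'^{1/2}$. Since $A_{K'}-A_K=BX$ and $W\succeq\mu I$, Lemma 4 gives $\|Z\|_F\le2c_B\|X\|_{\Sigma'}$. The difference in (17) equals $\langle YZ,X\Sigma'^{1/2}\rangle$, which proves (17). Next,

$$\|Y\|_{\Sigma'^{-1}}^2-\|Y\|_{\Sigma^{-1}}^2=-\langle YZ,Y\Sigma'^{-1/2}\rangle\le\|Y\|_F\|Z\|_F\|Y\|_{\Sigma'^{-1}}.$$

This gives (18), since $x^2\le y^2+wx$ implies $x\le y+w$ for nonnegative numbers.

For (19), first note that $\Sigma_*\preceq T\mu I\preceq T\Sigma'$. Then apply (18) with $K=K_*$ to a row vector $y$. By (14),

$$\|y\|_{\Sigma'^{-1}}^2\le2\|y\|_{\Sigma_*^{-1}}^2+8z(K')\|y\|^2/\mu\le\big(2+8Tz(K')\big)\|y\|_{\Sigma_*^{-1}}^2.$$

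Inverting this matrix inequality finishes the proof. ∎

**Lemma 6 (Gradient dominance for inexact directions).** *Let $K\in\mathcal K$, $D\in\mathbb R^{m\times n}$ and $\Xi=\nabla J(K)-D\Sigma_K$. Then*

$$r\Delta(K)\le\|D\|_{\Sigma_*}^2+\Big(\frac1{\lambda_n(\Sigma_K)}+\frac{16}{\mu}\min\{z(K),T\}\Big)\|\Xi\|_F^2.$$

*Proof.* Write $X=K-K_*$, $\Delta=\Delta(K)$, $z=z(K)$ and $\lambda_n=\lambda_n(\Sigma_K)$. Since $2E_K=D+\Xi\Sigma_K^{-1}$, equation (13) gives

$$\Delta\le\langle D+\Xi\Sigma_K^{-1},X\rangle_{\Sigma_*}-r\|X\|_{\Sigma_*}^2. \tag{20}$$

If $z\ge T$, maximise the right side over $X$. This gives

$$r\Delta\le\tfrac14\|D+\Xi\Sigma_K^{-1}\|_{\Sigma_*}^2\le\tfrac12\|D\|_{\Sigma_*}^2+\frac{T}{2\mu}\|\Xi\|_F^2.$$

If $z<T$ and $4c_B\|\Xi\|_F>r$, then $r\Delta\le16c_B^2\|\Xi\|_F^2\Delta/r=16z\|\Xi\|_F^2/\mu$.

In the remaining case $2c_B\|\Xi\|_F\le r/2$. Insert (17), with $K'=K_*$, into (20):

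$$\Delta\le\langle D,X\rangle_{\Sigma_*}-\frac r2\|X\|_{\Sigma_*}^2+\langle\Xi,X\rangle\le\frac{\|D\|_{\Sigma_*}^2}{2r}+\frac{\|\Xi\|_F^2}{2r\lambda_n}+\frac{r\lambda_n}{2}\|X\|_F^2.$$

By (14), the last term is at most $\Delta/2$. Rearranging proves the claim. ∎

### B.3 Proof of Theorem 1

The last assertion of the theorem is Lemma 2. We prove the rest in four steps.

Drop the index $k$ and write $\Sigma=\Sigma_K$. Consider any $t\in(0,\eta]$ for which $K'=K-tD$ lies in $\mathcal K$. Put $\Sigma'=\Sigma_{K'}$ and

$$a=\|D\|_{\Sigma'}^2,\qquad b=\frac s\nu\|D\|_F^2,\qquad\theta=t\,c_Bs\|D\|_F,\qquad \Gamma=a+\|D\|_H^2-\|D\|_\Sigma^2.$$

The learning rate (5) ensures that

$$10\theta+2t\ell\le\frac1{8\nu}. \tag{21}$$

**Step 1: A lower bound on $\Gamma$.** Let $f(x)=\min\{1,s/x\}$ and $V=Df(H)$. We have $\|f(H)H\|\le s$ and $\|f(H)\|\le1$. Since $V\Sigma=VH-V(H-\Sigma)$, condition (6) gives $\|V\Sigma\|_F\le2s\|D\|_F$. By Cauchy–Schwarz and (18), with $Y=V\Sigma$ and $X=tD$,

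$$\langle V,D\rangle_\Sigma\le\|V\Sigma\|_{\Sigma'^{-1}}\sqrt a\le\|V\|_\Sigma\sqrt a+4\theta a\le\tfrac12\|V\|_\Sigma^2+\tfrac12a+4\theta a.$$

Thus $a+8\theta a\ge\|D\|_\Sigma^2-\|D-V\|_\Sigma^2$. Using $\Sigma\preceq H+sI$, we obtain

$$\Gamma+8\theta a\ge\|D\|_H^2-\|D-V\|_{H+sI}^2=\operatorname{tr}\big(Dg(H)D^\top\big),$$

where $g(x)=x-(1-f(x))^2(x+s)$.

For $x\le s$ we have $g(x)=x$. For $x>s$ we have $g(x)=x-(x-s)(1-s^2/x^2)\ge s$. Hence $g(H)\succeq(s/\nu)I$, and so $\Gamma\ge b-8\theta a$.

Condition (6) also gives $\Gamma\ge a-\nu b$. Averaging the two bounds with weights $1-\frac1{4\nu}$ and $\frac1{4\nu}$ yields

$$\Gamma\ge\frac b2+\Big(\frac1{4\nu}-8\theta\Big)a. \tag{22}$$

**Step 2: Descent.** Since $\widehat G=DH$, the residual $\Xi=\nabla J(K)-D\Sigma$ satisfies

$$\Xi=D(H-\Sigma)+\big(\nabla J(K)-\widehat G\big),\qquad\|\Xi\|_F\le s\|D\|_F+\varepsilon. \tag{23}$$

Substitute $2E_K=D+\Xi\Sigma^{-1}$ into (13), and apply (17) with $Y=\Xi$. Using $\|R_K\|\le\ell$ and $2c_B\varepsilon\le\ell$,

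$$\frac{J(K)-J(K')}{t}\ge a+\langle\Xi,D\rangle-2tc_B\|\Xi\|_F\,a-t\ell a\ge \Gamma-\varepsilon\|D\|_F-(2\theta+2t\ell)a.$$

Now use (21), (22) and $\varepsilon\|D\|_F\le b/4+\nu\varepsilon^2/s$. With

$$U:=\frac a{8\nu}+\frac b4+\frac{\nu\varepsilon^2}{s},$$

and since $t\le1/(16\nu\ell)$, we get

$$J(K)-J(K')\ge tU-\frac{2t\nu\varepsilon^2}{s}\ge tU-e. \tag{24}$$

**Step 3: Stability.** Suppose that the segment leaves the open set $\mathcal K$, and let $t_0\in(0,\eta]$ be the first exit time. By (24), $J(K-tD)\le J(K)+e$ for all $t<t_0$. By (15), $\rho(A_{K-tD})$ is then bounded away from $1$ on $[0,t_0)$. Continuity of the spectral radius gives $K-t_0D\in\mathcal K$, a contradiction. Hence the segment is stabilising, and (24) holds at $t=\eta$.

**Step 4: Contraction.** Take $t=\eta$. By (24), both $z(K)$ and $z(K')$ are at most $z_k$. Thus (19) gives $\|D\|_{\Sigma_*}^2\le\chi a\le8\nu\chi U$. Since $s\|D\|_F=\sqrt{\nu sb}$, equation (23) and Cauchy–Schwarz give

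$$\|\Xi\|_F^2\le\Big(4\nu s+\frac s\nu\Big)\Big(\frac b4+\frac{\nu\varepsilon^2}s\Big)\le5\nu sU.$$

Lemma 6 now gives $r\Delta\le8\nu\chi U+5\nu\kappa U$. Therefore

$$U\ge U_0:=\frac{r\Delta}{8\nu(\chi+\kappa)}.$$

We have $s\|D\|_F\le2\sqrt{\nu sU}$, and the map $x\mapsto x/(\ell+10c_B\sqrt{\nu sx})$ is increasing. Hence

$$\eta U\ge\frac{U_0}{16\nu\big(\ell+10c_B\sqrt{\nu sU_0}\big)}.$$

Since $T\ge1$, we have $\kappa\ge16(s/\mu)\min\{z(K),1\}$. It follows that

$$100c_B^2\nu sU_0\le\frac{100}{8}\,\frac{r^2z(K)\,s}{\mu\kappa}\le r^2\max\{1,z(K)\}\le\ell^2.$$

The last inequality uses $r\le\ell$ and $rz(K)\le\ell$, both of which follow from (7). Thus $\eta U\ge U_0/(32\nu\ell)=\beta\Delta$, and (24) gives (8). ∎

### B.4 Proof of Corollary 1

Set $\varepsilon^2=r\mu\epsilon/(10368\,T)$. Call round $k$ *good* if

$$\|\widehat G_k-\nabla J(K_k)\|_F\le\varepsilon\qquad\text{and}\qquad\sum_i\omega_k^{(i)}\|\widehat\Sigma_k^{(i)}-\Sigma_{K_k}\|\le\mu/2.$$

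Suppose that $K_k\in\mathcal S$ and that the round is good. Lemma 2 gives (6) with $\nu=3$, and Weyl's inequality gives $\mu\le s_k\le\frac52\Lambda_q$. Condition (7) holds because $\|P_{K_k}\|\le J(K_0)/\mu$, $\Delta_k\le J(K_0)$ and

$$2c_B\varepsilon\le\sqrt{r\|B\|^2\Delta_0/\mu}\le\ell.$$

By (9), $e_k/\beta_k\le5184\,T\varepsilon^2/(r\mu)=\epsilon/2$. Theorem 1 therefore gives

$$\Delta_{k+1}\le(1-\beta_k)\Delta_k+\beta_k\epsilon/2.$$

If $\Delta_k\le\epsilon$, then $\Delta_{k+1}\le\epsilon$. Otherwise $\Delta_{k+1}\le(1-\beta_k/2)\Delta_k$ and $z_k\le2z(K_k)$. In both cases $K_{k+1}\in\mathcal S$.

Consider a run of good rounds. The number of rounds with $\Delta_k>\epsilon$ and $2^{-j-1}\Delta_0<\Delta_k\le2^{-j}\Delta_0$ is at most an absolute constant times

$$\frac\ell r\Big[T\min\{1,2^{-j}\bar z\}+\frac{\Lambda_q}{\mu}\big(1+T\min\{1,2^{-j}\bar z/T\}\big)\Big].$$

Let $C$ be the sum of these bounds over $0\le j<\log_2(\Delta_0/\epsilon)$, rounded up. Bounding each minimum by $1$ gives (11). Using $\sum_{j\ge0}\min\{1,2^{-j}y\}=O(\log(1+y))$ gives (12).

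Finally, take $c$ large enough. By Lemma 3, conditionally on any history with $K_k\in\mathcal S$, round $k$ fails to be good with probability at most $2e^{-\iota}\le\delta/C$. A union bound over the first failing round completes the proof. ∎

### B.5 Proof of Theorem 2

The first claim follows from the trace bound in (15). For the second, fix $K\in\mathcal S$ and let $t=\lceil2\gamma\log(\bar\Lambda/\mu)\rceil$. We bound $v^\top\Sigma_Kv$ on the intersection of three subspaces.

First, let $\mathcal V_1=\{v:v^\top A_L^iB=0\text{ for }0\le i<t\}$, which has codimension at most $mt$. Since $A_K=A_L+B(L-K)$, induction gives $v^\top A_K^i=v^\top A_L^i$ for $v\in\mathcal V_1$ and $i\le t$. Let $M=\Sigma_L^{1/2}A_L^\top\Sigma_L^{-1/2}$. Unroll the equation for $\Sigma_K$ for $t$ steps and use $\Sigma_K\preceq(\bar\Lambda/\mu)\Sigma_L$. For $v\in\mathcal V_1$ this gives

$$v^\top\Sigma_Kv\le v^\top\Sigma_Lv+\frac{\bar\Lambda}{\mu}\big\|M^t\Sigma_L^{1/2}v\big\|^2. \tag{25}$$

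Second, $M^\top M=I-\Sigma_L^{-1/2}W\Sigma_L^{-1/2}\preceq I-\mu\Sigma_L^{-1}$. Hence $\mathrm{sv}_i(M)\le1$ for all $i$, and $\mathrm{sv}_i(M)^2\le e^{-1/\gamma}$ for $i>j$. Horn's inequality states that $\prod_{i\le l}\mathrm{sv}_i(XY)\le\prod_{i\le l}\mathrm{sv}_i(X)\,\mathrm{sv}_i(Y)$ (Horn & Johnson, 1991, Section 3.3). With $l=2j+1$ it gives

$$\mathrm{sv}_{2j+1}(M^t)^2\le\exp\Big(-\frac{t(j+1)}{\gamma(2j+1)}\Big)\le e^{-t/(2\gamma)}\le\frac{\mu}{\bar\Lambda}.$$

The last term of (25) is therefore at most $v^\top\Sigma_Lv$ on a subspace $\mathcal V_2$ of codimension at most $2j$.

Third, $v^\top\Sigma_Lv\le\gamma\mu\|v\|^2$ on a subspace $\mathcal V_3$ of codimension $j$.

The intersection $\mathcal V_1\cap\mathcal V_2\cap\mathcal V_3$ has codimension at most $mt+3j\le q$, and on it $v^\top\Sigma_Kv\le2\gamma\mu\|v\|^2$. The Courant–Fischer theorem gives $\lambda_{q+1}(\Sigma_K)\le2\gamma\mu$. The claim about rounds follows from (11) and $r\ge\lambda_{\min}(R)$. ∎

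### B.6 Proof of Theorem 3

We adapt Kantorovich's two-eigenvector example for steepest descent. Define the operator $\mathcal H(Y)=R_*Y\Sigma_*$. By (14) and the smoothness of $K\mapsto\Sigma_K$,

$$\Delta(K_*+Y)=\langle Y,\mathcal H(Y)\rangle+O(\|Y\|^3),\qquad\nabla J(K_*+Y)=2\mathcal H(Y)+O(\|Y\|^2).$$

Let $v_1,v_2$ be orthonormal eigenvectors of $\Sigma_*$ for $\lambda_{q+1}^*$ and $\lambda_n^*$. Let $y_1,y_2$ be unit eigenvectors of $R_*$ for $\|R_*\|$ and $r$. Then $X_i=y_iv_i^\top$ are orthonormal eigenvectors of $\mathcal H$, with eigenvalues $a_1=\|R_*\|\lambda_{q+1}^*$ and $a_2=r\lambda_n^*$. Set $K(t)=K_*+t(X_1/a_1+X_2/a_2)$. Then

$$\Delta(K(t))=t^2\Big(\frac1{a_1}+\frac1{a_2}\Big)+O(t^3),\qquad\nabla J(K(t))=2t(X_1+X_2)+O(t^2).$$

Let $\Pi_t$ be the projector onto the discarded eigenspace of $\Sigma_{K(t)}$. The eigenvalue gap gives $\Pi_t=\Pi_0+O(t)$, and $X_i\Pi_0=X_i$. Since $H^{-1}\Pi_t=\Pi_t/p$,

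$$(K^+-K(t))\Pi_t=-\xi\big(t(X_1+X_2)+O(t^2)\big),\qquad\xi:=2\eta/p. \tag{26}$$

If $\Delta(K^+)>\Delta(K(t))$, there is nothing to prove. Otherwise (14) gives $K^+-K_*=O(t)$, and then (26) forces $\xi=O(1)$. Both bounds are uniform in $(\eta,p)$. Hence

$$(K^+-K_*)\Pi_0=t\sum_{i=1}^2\Big(\frac1{a_i}-\xi\Big)X_i+O(t^2).$$

Since $\Pi_0$ commutes with $\Sigma_*$, replacing $Y$ by $Y\Pi_0$ cannot increase $\langle Y,\mathcal H(Y)\rangle$. Minimising over $\xi$, we obtain

$$\Delta(K^+)\ge t^2\sum_{i=1}^2a_i\Big(\frac1{a_i}-\xi\Big)^2-O(t^3)\ge t^2\Big(\frac1{a_1}+\frac1{a_2}-\frac4{a_1+a_2}\Big)-O(t^3).$$

Dividing by $\Delta(K(t))$ gives

$$\frac{\Delta(K^+)}{\Delta(K(t))}\ge1-\frac{4a_1a_2}{(a_1+a_2)^2}-O(t)\ge1-\frac{4a_2}{a_1}-O(t),$$

which is the claimed bound. ∎
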